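\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{rmq}{Remark}
\DeclareMathOperator*{\argmin}{Argmin}
\DeclareMathOperator{\pen}{pen}
\newcommand{\C}{\mathbf{C}}
\newcommand{\ii}{\mathrm{i}}

\title{Regularization with the Packet-Lasso procedure:\\ sparse regression on stationary designs\\ without eigenvalue conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse linear regression with ordered covariates whose correlation depends only on the lag. We introduce the Packet-Lasso, a least squares estimator with an $l_1$ penalty on an explicit family of $p\,\mathrm{polylog}(p)$ linear filters of the $p$ coefficients. Suppose that the spectral density of the covariates is known and has a bounded number of monotone pieces. Then the estimator predicts every $s$-sparse signal at the rate $\sigma^2s/n$, up to logarithms of $p$ and of the signal-to-noise ratio. No coherence, restricted eigenvalue or separation condition is needed, and the sparse eigenvalues may be exponentially small. The class contains ARMA, long-memory, Mat\'ern, Gaussian and band-limited correlations of any range. For Gaussian random designs, a sample size nearly linear in $s$ suffices. We obtain the same conclusions for the Gaussian correlation function at arbitrary sites in any fixed dimension. In contrast, on one autoregressive design of the class, every penalty made of the $l_1$ norm and a quadratic form has risk of order at least $\sigma^2\sqrt p/n$ at some $2$-sparse vector.
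\end{abstract}

\section{Introduction}

Our setting is the linear model
\begin{equation}\label{model}
y_i=x_i\beta^*+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where the rows $x_i\in\mathbb R^p$ form the design $X$, $p\ge3$, and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma$ known. The covariates are numbered $0,\ldots,p-1$, and $\beta^*$ has $s=|\beta^*|_0$ non-zero components. We write $|\cdot|_q$ for the $l_q$ norm, $\|a\|_n^2=|a|_2^2/n$ for $a\in\mathbb R^n$, and $\C_n=X'X/n$. The estimators of interest are
\begin{equation}\label{crit}
\hat\beta\in\argmin_{\beta\in\mathbb R^p}\left\{\|Y-X\beta\|_n^2+\pen(\beta)\right\},\qquad Y=(y_1,\ldots,y_n)'.
\end{equation}
A Sparsity Inequality (SI) is a bound on $\|X\hat\beta-X\beta^*\|_n^2$ of order $\sigma^2s/n$, up to logarithms. A search over all supports satisfies an SI on every design \cite{BTW}. The Lasso \cite{Tib} does so under coherence or restricted eigenvalue conditions \cite{BRT}, and strong correlations can make it polynomially worse \cite{DHL,ZWJ17}. For general designs, there is also evidence that an efficient method with sparse output must pay for small eigenvalues \cite{ZWJ14,LMW}.

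Strong correlations often have a simple origin: the covariates are successive readings of one process. The Smooth-Lasso of Hebiri \cite{Heb} was designed for this case. In the line of the Elastic-Net \cite{ZH} and the Fused-Lasso \cite{Fused}, it adds $\mu\sum_j(\beta_j-\beta_{j-1})^2$ to the $l_1$ penalty. Its SI in \cite{Heb} still asks for correlations of order $1/s$. Hebiri and van de Geer \cite{HvdG} replace this by a restricted eigenvalue condition on the regularized Gram matrix, at the price of a term that measures the roughness of $\beta^*$. These works raise the following question. Can a tractable penalty that uses the order of the covariates give an SI for \emph{all} sparse vectors, \emph{however strong} the correlation is?

We give a positive answer for stationary correlations with a piecewise monotone spectral density. A typical example is $\C_{j,k}=\exp(-(j-k)^2/(2p))$. Testing on a finite difference of order $s-1$ shows that its smallest $s$-sparse eigenvalue is at most $(s/p)^{s-1}$. A signal of size one may therefore result from the cancellation of enormous coefficients. We construct a matrix $D$ that whitens the design up to a logarithmic factor and maps every sparse vector to a nearly sparse one. The penalty $\lambda|D\beta|_1$ then gives the SI.

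The closest results come from two areas. In regression, Kelner, Koehler, Meka and Rohatgi \cite{KKMR21} proposed to look for such a sparsity-preserving whitening matrix. They built one when the graph of the inverse covariance has small treewidth, which covers autoregressions of small order. In \cite{KKMR23} they treat covariances with few outlying eigenvalues. The example above has neither property. In signal processing, fast rates for $l_1$-type deconvolution require separated spikes \cite{TBR,BDDH}. For a \emph{flat} frequency band, separation was removed by Chen, Kane, Price and Song \cite{CKPS}, with a polynomial dependence on $s$. For consecutive Fourier samples, Ostrovskii \cite{Ost} obtained a nearly optimal rate, which has fewer logarithms than ours and does not depend on the signal strength. One could apply a flat-band method to each dyadic level set of the spectral density. However, as many as $s\log p$ level sets can carry signal, and this approach leads to $s^2$ in place of $s$. Our main task is to show that all the levels together carry only about $s$ degrees of freedom. Bases adapted to these level sets are classical in deconvolution \cite{Don,KM}.

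Section~\ref{sec:proc} defines the procedure and states the two properties of $D$. Sections~\ref{sec:low} and~\ref{sec:high} give the SIs for deterministic designs and for random designs with $p\gg n$. Section~\ref{sec:ext} treats covariates indexed by points in space and compares the procedure with the Smooth-Lasso. The proofs are in two appendices. Throughout, $a\lesssim b$ means that $a\le cb$ for an absolute constant $c$.

\section{The Packet-Lasso procedure}\label{sec:proc}

The correlation is described by a $p\times p$ matrix $\C$, and we set $\|\beta\|_{\C}^2=\beta'\C\beta$.
\begin{itemize}
\item {\it Assumption (A1). We have $\C_{j,k}=\int_0^\pi\cos((j-k)t)\,w(t)\,dt$, where $w=w_1+\cdots+w_K$ and $1\le K\le p$. Each $w_k$ is non-negative, has a finite positive integral, is monotone on some interval and vanishes outside it.}
\end{itemize}
The density $w$ may be unbounded or discontinuous. It may decay arbitrarily fast, or vanish on most of $[0,\pi]$. One can take $K=1$ for tridiagonal Toeplitz matrices, fractionally integrated noise and ideal band-pass filters. Since a wrapped Gaussian density decreases on $[0,\pi]$, the same holds for every mixture of the correlations $e^{-a(j-k)^2}$, $a>0$. These mixtures include the exponential, Mat\'ern, Cauchy and Gaussian families. For an ARMA$(k,l)$ process one can take $K\le k+l$, however close its roots are to the unit circle.

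Put $f_\beta(t)=\sum_j\beta_je^{\ii jt}$, so that $\|\beta\|_{\C}^2=\sum_k\int|f_\beta|^2w_k$. For real $\beta$, replacing $t$ by $\alpha\pm t$ in $|f_\beta(t)|$ amounts to replacing $\beta_j$ by $\beta_je^{\pm\ii j\alpha}$, which preserves the support. It is therefore enough to define the rows of $D$ for complex $\beta$ and for one \emph{non-increasing} $w$ on $(0,\pi]$, extended by zero on $(\pi,\infty)$. We then stack the $K$ families and separate real and imaginary parts. We may also assume that $p$ exceeds an absolute constant, by padding $\beta$ with zeros.

Let $L=\log p$. We use a product of the type introduced by Ingham \cite{Ing}:
\[
\phi(x)=\prod_{k=1}^{p^2}\left(\frac{\sin(ex/k)}{ex/k}\right)^2,\qquad H=2e\sum_{k=1}^{p^2}\frac1k\lesssim L.
\]
The function $\phi$ is the characteristic function of a sum $U$ of independent uniform variables, and $|U|\le H$. For an interval $Q$ of length $|Q|$, let $cQ$ be the concentric interval of length $c|Q|$. The cutoff
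\[
b_Q(t)=\mathbb P\left(t+\frac{|Q|}{4H}U\in\tfrac32Q\right)
\]
equals $1$ on $Q$ and vanishes outside $2Q$. The construction has four steps.

\begin{enumerate}
\item \emph{Layers.} For each $\tau\in\{1/p,2/p,4/p,\ldots\}$ with $w(\tau)>0$, define the depth $d(t)=1+\log(w(\tau)/w(t))$ on $[\tau,2\tau)$. For each $\Delta\in\{1,2,4,\ldots\}$ with $\Delta\le7pL$, the interval
\[
R=\{t\in[\tau,2\tau):\ \Delta\le d(t)<2\Delta\}
\]
is called a layer.

\item \emph{Blocks.} For $k\ge1$ and each endpoint of $R$, consider the interval $Q\subset R$ of points whose distance to that endpoint lies in $[2^{-k-1}|R|,2^{-k}|R|]$. We call $Q$ a block if $|Q|\ge p^{-5}$.

\item \emph{Cells.} A dyadic subinterval $J=[a,a+h]$ of a block $Q$ is \emph{flat} if
\begin{equation}\label{flat}
d(t)-d(a)\le1+(t-a)/h\qquad\text{for all }t\in2Q,\ t\ge a.
\end{equation}
The cells of $Q$ are its maximal flat dyadic subintervals of length $h\ge p^{-5}$.

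\item \emph{Rows.} For a cell $J=[a,a+h]$ of $Q$, let
\[
g_J(t)=\sqrt{w(a)}\;b_Q(t)\,\phi\Big(\frac{t-a}h\Big),\qquad \hat g_J(\zeta)=\int g_J(t)e^{-\ii\zeta t}\,dt,\qquad P=Lh,
\]
and define the linear forms
\begin{equation}\label{rows}
D_{J,\zeta}\,\beta=P^{-1/2}\sum_j\hat g_J(\zeta-j)\,\beta_j,\qquad \zeta\in(2\pi/P)\mathbb Z.
\end{equation}
We retain those with
\begin{equation}\label{trunc}
|\zeta|\le 17HLp/|Q|+H/h.
\end{equation}
For the lowest frequencies, apply the Gram--Schmidt process to $1,e^{\ii t},\ldots,e^{\ii(p-1)t}$ in $L^2((0,1/p),w\,dt)$. Let $D_{0,k}\beta$, $0\le k<p$, be the coordinates of $f_\beta$ in the resulting orthonormal system.
\end{enumerate}
The matrix $D$ consists of the retained forms \eqref{rows} and the forms $D_{0,k}$, multiplied by a large enough absolute constant. The \emph{Packet-Lasso} $\hat\beta^{PL}$ is the estimator \eqref{crit} with
\[
\pen(\beta)=\lambda|D\beta|_1,\qquad \lambda=16\,\sigma\sqrt{\log(N)/n},
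\]
where $N$ is the number of rows of $D$. It uses no information on $\beta^*$, not even $s$. The following theorem is the main result of the paper.

\begin{thm}\label{th:frame}
Under Assumption (A1), we have $N\lesssim Kp\log^6p$, and:
\begin{enumerate}
\item[(i)] for every $\beta\in\mathbb R^p$, $\ \|\beta\|_{\C}^2\le|D\beta|_2^2\le B\|\beta\|_{\C}^2$, where $B\lesssim\log p$;
\item[(ii)] for every non-empty set $S$ of covariates and every $\delta\in(0,1)$, there is a set $T$ of rows such that
\[
|T|\lesssim K\,|S|\,\log^5(p)\log(p/\delta)\qquad\text{and}\qquad|(D\beta)_{T^c}|_2\le\delta\|\beta\|_{\C}
\]
for all $\beta$ supported on $S$.
\end{enumerate}
\end{thm}

The error in (ii) is measured against $\|\beta\|_{\C}$, which may be exponentially smaller than $|\beta|_2$. The bound is linear in $|S|$ because two effects compensate, up to logarithms. A layer of depth $\Delta$ has at most $\Delta$ cells. On the other hand, a coefficient can only be large enough to matter at depth $\Delta$ if it belongs to a cluster of $\Delta$ points of $S$, and there are at most $|S|/\Delta$ disjoint clusters of that size.

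\begin{rmq}[{\it Computation}]
The estimator is a generalized Lasso \cite{TT}, hence a convex quadratic program of polynomial size. The entries of $D$ come from one-dimensional integrals and $K$ Cholesky factorizations. One may first round each $w_k$ down to a power of $2$, which changes $\C$ by a factor at most $2$. Steps 1--3 then involve only $O(p\log^2p)$ jump points per piece. As with ordinary least squares, an ill-conditioned design calls for high-precision arithmetic.
\end{rmq}

\section{Properties of the Packet-Lasso when $p\le n$}\label{sec:low}

We first take a deterministic design that is comparable to a stationary one.
\begin{itemize}
\item {\it Assumption (A2). For every $\beta\in\mathbb R^p$, $\ \frac14\|\beta\|_{\C}\le\|X\beta\|_n\le2\|\beta\|_{\C}$.}
\end{itemize}
The main case is $\C_n=\C$. Our bounds involve the quantity
\begin{equation}\label{rate}
r(\beta)=K\,|\beta|_0\,\log^7(p)\,\log\Big(p+\frac{\sqrt n\,\|\beta\|_{\C}}{\sigma}\Big).
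\end{equation}

\begin{thm}\label{th:fixed}
Under Assumptions (A1)--(A2), with probability at least $1-1/p$,
\[
\|X\hat\beta^{PL}-X\beta^*\|_n^2\le\inf_{\beta\in\mathbb R^p}\Big\{\|X\beta-X\beta^*\|_n^2+c\,\frac{\sigma^2r(\beta)}n\Big\},
\]
where $c$ is an absolute constant.
\end{thm}

If $\sqrt n\|\beta^*\|_{\C}/\sigma$ is bounded by a fixed power of $p$, the error is at most of order $K\sigma^2s\log^8(p)/n$. For bounded $K$ this is optimal up to logarithms on \emph{each} design of the class. Indeed, even when the support is known, one has to estimate an $s$-dimensional Gaussian mean, which costs a multiple of $\sigma^2s/n$.

\section{Results when $p$ exceeds the sample size}\label{sec:high}

Assumption (A2) cannot hold for $p>n$, since $\C$ is positive definite. We now let each row of the design be a trajectory of the stationary process.
\begin{itemize}
\item {\it Assumption (A3). The rows $x_i$ are independent $\mathcal N(0,\C)$ vectors, independent of the noise.}
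\end{itemize}

\begin{thm}\label{th:random}
There are absolute constants $c,c_1,c_2>0$ with the following property. Let Assumptions (A1) and (A3) hold, let $\beta^*\ne0$, and suppose that $n\ge c\,r(\beta^*)$. Then, with probability at least $1-1/p-c_1e^{-c_2n}$,
\[
\|X\hat\beta^{PL}-X\beta^*\|_n^2+\|\hat\beta^{PL}-\beta^*\|_{\C}^2\le c\,\frac{\sigma^2r(\beta^*)}n .
\]
\end{thm}

The second term on the left is the excess risk at a new observation. For bounded $K$, both the sample size and the rate are those of an uncorrelated design, up to logarithms.

\section{Extension and comparison}\label{sec:ext}

In imaging, the covariates are attached to points in space. For the Gaussian correlation function, a different argument works in any fixed dimension, needs no grid and gives fewer logarithms.
\begin{itemize}
\item {\it Assumption (A1$'$). We have $\C_{j,k}=\exp(-|u_j-u_k|_2^2/2)$ for some distinct points $u_0,\ldots,u_{p-1}\in\mathbb R^q$.}
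\end{itemize}
The points may be arbitrarily close, so every correlation length is allowed. The rows of $D$ are now the real and imaginary parts of the forms
\begin{equation}\label{gabor}
\beta\mapsto e^{-|y|_2^2/2}\sum_j\beta_j\,e^{-|u_j-x|_2^2/2}\,e^{\ii y\cdot u_j},\qquad x,y\in\mathbb Z^q,
\end{equation}
multiplied by a constant. We keep a finite subfamily, which is specified in the proof.

\begin{thm}\label{th:gauss}
Under Assumption (A1$'$), conclusions (i) and (ii) of Theorem~\ref{th:frame} hold with
\[
N\le c_q\,p\log^qp,\qquad B\le c_q,\qquad|T|\le c_q|S|\log^q(p/\delta),
\]
where $c_q$ depends only on $q$. Theorems~\ref{th:fixed} and~\ref{th:random} hold under (A1$'$) in place of (A1), with
\[
r(\beta)=c_q\,|\beta|_0\log(p)\,\log^q\big(p+\sqrt n\,\|\beta\|_{\C}/\sigma\big).
\]
\end{thm}

We finally return to the family $\pen(\beta)=\lambda|\beta|_1+\beta'M\beta$ of \cite{Heb,HvdG}, which contains the Lasso, the Elastic-Net and the Smooth-Lasso. No member of it has the property of Theorem~\ref{th:fixed}, even if $M$ is chosen with full knowledge of the design. For $M=0$, failures of this kind are known \cite{DHL,ZWJ17,KKMR21}.

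\begin{thm}\label{th:lower}
Let $p$ be large enough and let $(\C_n)_{j,k}=(1-1/p)^{|j-k|}$. For every $\lambda\ge0$ and every positive semi-definite $M$, there is a vector $\beta^*$ with $|\beta^*|_0\le2$ and $\sqrt n\|X\beta^*\|_n\le8\sigma p^{3/2}$ at which the estimator \eqref{crit} with penalty $\lambda|\beta|_1+\beta'M\beta$ satisfies
\[
\mathbb E\|X\hat\beta-X\beta^*\|_n^2\gtrsim\sigma^2\sqrt p/n .
\]
\end{thm}

This design satisfies (A1)--(A2) with $K=1$. On the same vectors, the error of the Packet-Lasso is at most of order $\sigma^2\log^8(p)/n$.

\section{Conclusion}

For the usual stationary models of ordered covariates, the strength of the correlation is no obstacle to fast and tractable sparse prediction. Up to logarithms, the only feature of the design that enters our bounds is the number of monotone pieces of its spectral density.

The results have limits. The density must be known, although only up to a constant factor. The estimator is sparse in the filters and not in the covariates, and we make no claim on variable selection. The logarithmic powers have not been optimized. We do not know whether the logarithm of the signal-to-noise ratio can be removed, nor whether some efficient method avoids the factor $K$ and so covers all stationary designs.

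\section*{Appendix A.}

This appendix proves Theorem~\ref{th:frame}. Squared norms and numbers of rows add up over the $K$ pieces. We may thus assume that $w$ is non-increasing, $\beta$ is complex and $p$ is large. We write $f=f_\beta$ and normalize
\[
\int_0^\pi|f|^2w=1.
\]
Until the last step we use all the forms \eqref{rows}, without the restriction \eqref{trunc} and without the normalizing constant.

Since $e<\pi$ and $\sum k^{-2}<\infty$, we have $\phi\gtrsim1$ on $[-1,1]$. Bounding the first $m$ factors of $\phi$ by $(m/(e|x|))^2$ and the others by $1$ gives
\begin{equation}\label{decay}
\phi(x)\le e^{-2m}(m/x)^2\qquad\text{for integers }1\le m\le p^2\text{ and }|x|\ge m.
\end{equation}
In particular, $\phi(x)\le\exp(2-2\min(|x|,p^2))$ for all $x$.

\begin{lm}\label{lm:point}
For $t\in[1/p,\pi]$ we have $|f(t)|^2w(t)\lesssim p^3$.
\end{lm}
\begin{proof}
For $v\in[0,1/p]$, put $x=\tan(v/2)\in[0,x_0]$, where $x_0=\tan(1/(2p))$. Since $e^{-\ii v}=(1-\ii x)/(1+\ii x)$, we can write $f(t-v)=G(x)/(1+\ii x)^{p-1}$ with $G$ a polynomial of degree less than $p$. Here $1\le|1+\ii x|^{p-1}\le2$. Expanding $G$ in Legendre polynomials gives $|G(0)|^2\le p^2x_0^{-1}\int_0^{x_0}|G|^2$. Hence $|f(t)|^2\lesssim p^3\int_{t-1/p}^t|f|^2$, and $w\ge w(t)$ on the interval of integration.
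\end{proof}

The next lemma says that a large coefficient must belong to a large cluster. It is a localized form of Tur\'an's inequality (see \cite{Naz}), proved by the classical method of annihilating filters. Clusters of frequencies also play a central role in \cite{CKPS}.

\begin{lm}\label{lm:turan}
Let $\tau\in(0,\pi]$, let $\beta$ be supported on $S$, and let $j\in S$. There is an integer $m_j\in[1,|S|]$, depending only on $p$, $\tau$, $S$ and $j$, such that
\begin{enumerate}
\item[(a)] at least $m_j$ points of $S$ lie within distance $4\pi Hm_j/\tau$ of $j$;
\item[(b)] $|\beta_j|\sqrt{w(\tau)}\le p^{-1}(4\pi p/\tau)^{m_j}$.
\end{enumerate}
\end{lm}
\begin{proof}
List the points of $S$ by increasing distance to $j$, and call these distances $0=r_1<r_2\le r_3\le\cdots$. Let $m=m_j$ be the largest index with $r_m\le4\pi Hm/\tau$. Then (a) holds. For $k\in S\setminus\{j\}$, consider the operator
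\[
(A_kg)(t)=\frac{e^{-\ii kh_k}g(t+h_k)-g(t)}{e^{\ii(j-k)h_k}-1}.
\]
It acts diagonally on exponentials, annihilates $e^{\ii kt}$ and fixes $e^{\ii jt}$. The product of all the $A_k$ therefore maps $f$ to $\beta_je^{\ii jt}$.

If $k$ has rank $l>m$ in the list, take $h_k=\pi/|j-k|<\tau/(4Hl)$. The absolute values of the two coefficients of $A_k$ then sum to $1$. For the other $m-1$ points, take $h_k=\tau/(4p)$. Then $\tau/(4p)\le|j-k|h_k\le\pi/4$, so that this sum is at most $4\pi p/\tau$. Each of the two groups contributes at most $\tau/4$ to $\sum_kh_k$. The triangle inequality in $L^2(0,\tau/2)$ now gives
\[
|\beta_j|\sqrt{\tau/2}\le(4\pi p/\tau)^{m-1}\Big(\int_0^\tau|f|^2\Big)^{1/2}.
\]
Multiply by $\sqrt{w(\tau)}$, and use the monotonicity of $w$ together with $\sqrt{2/\tau}\le4\pi/\tau$.
\end{proof}

We will use two consequences of (b):
\begin{equation}\label{coef}
|\beta|_1\sqrt{w(\tau)}\le(4\pi p/\tau)^{|S|},\qquad\text{and}\qquad|\beta_j|\sqrt{w(\tau)}\le e^{3Lm_j}\ \text{ if }\tau\ge1/p.
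\end{equation}

\begin{lm}\label{lm:cells}
There are $O(L^2)$ layers. A layer with parameter $\Delta$ has $O(L)$ blocks and $O(L\Delta)$ cells. For every block $Q$, the interval $2Q$ lies in the interior of its layer, and no point belongs to more than four intervals $2Q$. If $E$ is the union of $(0,1/p)$ and of all the cells, then $\int_E|f|^2w\ge1/2$.
\end{lm}
\begin{proof}
There are $O(L)$ values of $\tau$, of $\Delta$, and of the index $k$ of Step 2. The distance from a point of $2Q$ to the relevant endpoint of the layer lies in $[|Q|/2,5|Q|/2]$, and $|Q|\le|R|/4$. This gives the statements on layers and blocks.

Let $V_Q$ be the increase of the non-decreasing function $d$ over $2Q$. By the overlap property, $\sum_{Q\subset R}V_Q\le4\Delta$. We claim that $Q$ has at most $V_Q$ non-flat dyadic subintervals of a given length $h$. Take the leftmost one, with left endpoint $a$, and a point $t$ that violates \eqref{flat}. The interval $[a,t]$ contains at most $1+(t-a)/h<d(t)-d(a)$ left endpoints of dyadic intervals of length $h$. Repeating the argument to the right of $t$ and summing proves the claim.

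Each cell is a block or a half of a non-flat interval, and each block has $O(L)$ admissible lengths $h$. So $R$ has $O(L\Delta)$ cells.

A point of $R$ that is in no cell lies outside the blocks, or in a non-flat interval of the last admissible length, which is less than $2p^{-5}$. Such points form a set of measure $O(\Delta p^{-5})$. The total over all layers is $O(L^2p^{-4})$. By Lemma~\ref{lm:point}, this set contributes $O(L^2/p)$ to $\int|f|^2w$. Any other point $t\notin E$ with $w(t)>0$ has depth $d(t)>7pL$. By \eqref{coef}, it satisfies $|f(t)|^2w(t)\le e^{6pL}e^{1-7pL}$. Both contributions tend to zero as $p$ grows.
\end{proof}

\begin{lm}\label{lm:frame}
We have $\ 1\lesssim\sum_k|D_{0,k}\beta|^2+\sum_{J,\zeta}|D_{J,\zeta}\beta|^2\lesssim L$.
\end{lm}
\begin{proof}
The first sum equals $\int_0^{1/p}|f|^2w$. Fix a cell $J=[a,a+h]$ of a block $Q$. Put $u=u_J(t)=|t-a|/h$ and $\bar u=\min(u,p^2)$. For $t\in2Q$, the ratio $w(a)/w(t)$ is at most $e^{1+u}$, by flatness if $t\ge a$ and by monotonicity otherwise. It is also at most $e^\Delta\le e^{p^2}$. With \eqref{decay}, we get $g_J^2\le e^{5-3\bar u}w$ on $2Q$. Since $u\le2\pi p^5$ there, we have $(1+u)^4\lesssim e^{2\bar u}$, and so
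\begin{equation}\label{env}
g_J^2\lesssim w\,\mathbf 1_{2Q}\,(1+u)^{-4}e^{-\bar u}.
\end{equation}
Let $e_J=\int_{2Q}(1+u_J)^{-2}|f|^2w$. For a given block and a given length $h$, the left endpoints of the cells are $h$-separated, so the sum of $(1+u_J(t))^{-2}$ over these cells is $O(1)$. By Lemma~\ref{lm:cells}, it follows that $\sum_Je_J\lesssim L$.

Set $F=fg_J$, $I=[a-P/2,a+P/2]$ and $F_1(t)=\sum_{k\ne0}F(t+kP)$. The numbers $D_{J,\zeta}\beta$ are the Fourier coefficients of the $P$-periodic function $F+F_1$. By Parseval's identity,
\[
\sum_\zeta|D_{J,\zeta}\beta|^2=\int_I|F+F_1|^2.
\]
On $J\subset I$ we have $g_J^2\gtrsim w(a)\ge w$. With \eqref{env}, this gives
\[
\int_J|f|^2w\lesssim\int_I|F|^2\lesssim e_J.
\]
Next, apply the Cauchy--Schwarz inequality to the sum defining $F_1$, with the weights $(1+u(t+kP))^{-2}$, whose sum is $O(1)$. Since $u\ge L/2$ outside $I$, we obtain from \eqref{env}
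\[
\int_I|F_1|^2\lesssim\int_{\mathbb R\setminus I}(1+u)^2|F|^2\lesssim p^{-1/2}e_J.
\]
Summing over $J$ gives the upper bound. For the lower bound, use $|F+F_1|^2\ge|F|^2/2-|F_1|^2$, the last statement of Lemma~\ref{lm:cells}, and the fact that $Lp^{-1/2}$ is small.
\end{proof}

\begin{lm}\label{lm:sparse}
Let $|S|=s\ge1$ and $\delta\in(0,1)$, and suppose that $\ell=\log(p/\delta)$ is at most $pL$. There is a set $T$ of $O(sL^5\ell)$ forms such that, for every normalized $\beta$ supported on $S$, the values of all the other forms have $l_2$ norm at most $2\delta/p^2$. If $\delta=1/p$, all the forms \eqref{rows} in $T$ satisfy \eqref{trunc}.
\end{lm}
\begin{proof}
\emph{Lowest frequencies.} View $f$ as a polynomial in $z=e^{\ii t}$. Let $f_m$ be its Taylor polynomial at $z=1$ of degree less than $m$, where $m\ge s$. Its $m$-th derivative is bounded by $p^m|\beta|_1$ on the unit disc. For $t\le1/p$, inequality \eqref{coef} with $\tau=t$ thus gives
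\[
|f(t)-f_m(t)|\sqrt{w(t)}\le\Big(\frac{4\pi p}t\Big)^s\frac{(pt)^m}{m!}\le\frac{e^{3sL}}{m!}.
\]
The right-hand side is at most $\delta/p^2$ for some $m\lesssim s\ell$. We put the forms $D_{0,k}$ with $k<m$ in $T$. The remaining $D_{0,k}$ vanish on $f_m$, so their values have $l_2$ norm at most $\delta/p^2$.

\emph{Choice of the other forms.} Fix a layer with parameters $(\tau,\Delta)$, a block $Q$ of this layer and a cell $J=[a,a+h]$ of $Q$. For $j\in S$, let $m_j$ be given by Lemma~\ref{lm:turan} for this $\tau$, and put
\[
n_j=\lceil3Lm_j+10\ell\rceil,\qquad\rho_j=4Hn_j/|Q|.
\]
Then $n_j\le14\ell m_j$ and $n_j\le p^2$. We call $j$ \emph{active} if $2n_j\ge\Delta$. We put $D_{J,\zeta}$ in $T$ if $|\zeta-j|<\rho_j+H/h$ for some active $j$. This choice does not depend on $\beta$. If $\delta=1/p$, then $n_j\le4pL$, and \eqref{trunc} follows.

\emph{The omitted forms are small.} From the definitions of $\phi$ and $b_Q$,
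\[
\hat g_J(x)=\sqrt{w(a)}\;\mathbb E\big[e^{-\ii aU/h}\,\hat b_Q(x-U/h)\big],\qquad|\hat b_Q(x)|\le2\,\phi\Big(\frac{|Q|x}{4H}\Big).
\]
Hence $|\hat g_J|\le2\sqrt{w(a)}$ everywhere. Moreover, for an integer $1\le m\le p^2$ and $\rho=4Hm/|Q|$, inequality \eqref{decay} gives
\[
|\hat g_J(x)|\le2\sqrt{w(a)}\,e^{-2m}\Big(\frac{\rho}{|x|-H/h}\Big)^2\qquad\text{if }|x|\ge\rho+H/h.
\]
We sum these bounds over the lattice $(2\pi/P)\mathbb Z$, using $P^{-1/2}\le p^{5/2}$ and $P(\rho+H/h)\lesssim L^2p^2$. The choices $m=1$ and $m=n_j$ give, respectively,
\begin{align}
P^{-1/2}\sum_\zeta|\hat g_J(\zeta-j)|&\le p^5\sqrt{w(a)},\label{s1}\\
P^{-1/2}\sum_{|\zeta-j|\ge\rho_j+H/h}|\hat g_J(\zeta-j)|&\le p^5e^{-2n_j}\sqrt{w(a)}.\label{s2}
\end{align}
Since $d(a)\ge\Delta$, inequality \eqref{coef} shows that
\[
|\beta_j|\sqrt{w(a)}\le\exp\big(3Lm_j-(\Delta-1)/2\big).
\]
If $j$ is active, we use \eqref{s2}. If it is not, then $(\Delta-1)/2\ge n_j$, and we use \eqref{s1}. In both cases, $j$ contributes at most $p^5e^{-10\ell}$ to the $l_1$ norm of the omitted forms of $J$. There are at most $p$ indices $j$, and the total number of cells is $O(pL^3)\le p^2$. So the omitted forms have total $l_1$ norm at most $p^8e^{-10\ell}\le\delta/p^2$.

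\emph{Size of $T$.} Fix $Q$, and consider the intervals $[j-\rho_j,j+\rho_j]$ with $j$ active. Since $|Q|\le\tau$, we have $\rho_j\ge4\pi Hm_j/\tau$. By Lemma~\ref{lm:turan}(a), each of these intervals contains at least $m_j$ points of $S$. By the Vitali covering lemma, there is a disjoint subfamily, indexed by a set $\mathcal V$, whose triples cover all the intervals. Disjointness gives $\sum_{\mathcal V}m_j\le s$, and therefore $\sum_{\mathcal V}n_j\le14s\ell$. Recall that $1\le2n_j/\Delta$ for active $j$. The number of forms of the cell $J$ that belong to $T$ is thus at most
\[
\sum_{j\in\mathcal V}\Big[1+\frac{Lh}{2\pi}\Big(6\rho_j+\frac{2H}h\Big)\Big]\lesssim L^2\sum_{j\in\mathcal V}n_j\Big(\frac h{|Q|}+\frac1\Delta\Big)\lesssim s\ell L^2\Big(\frac h{|Q|}+\frac1\Delta\Big).
\]
The ratios $h/|Q|$ sum to at most $1$ within a block. By Lemma~\ref{lm:cells}, the last factor sums to $O(L)$ over the cells of a layer, and there are $O(L^2)$ layers. Hence $|T|\lesssim s\ell L^5$.
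\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:frame}]
Condition \eqref{trunc} retains $O(pL^3h/|Q|+L^2)$ forms per cell. By Lemma~\ref{lm:cells}, this makes $O(pL^4)$ forms per layer, and $N\lesssim pL^6$.

Apply Lemma~\ref{lm:sparse} with $S=\{0,\ldots,p-1\}$ and $\delta=1/p$. It shows that, for every normalized $\beta$, the forms removed by \eqref{trunc} have $l_2$ norm at most $2p^{-3}$. So Lemma~\ref{lm:frame} remains true for the retained forms, and (i) holds after multiplication by an absolute constant.

This constant is less than $p^2/2$ for large $p$. Lemma~\ref{lm:sparse} then gives (ii) when $\log(p/\delta)\le pL$. When $\log(p/\delta)>pL$, we can take for $T$ the set of all rows.
\end{proof}

\section*{Appendix B.}

This appendix proves the remaining theorems. The passage from Theorem~\ref{th:frame} to the SIs follows the usual analysis of the generalized Lasso; see for instance \cite{HR,KKMR21}.

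\begin{proof}[Proof of Theorems~\ref{th:fixed} and~\ref{th:random}]
By Theorem~\ref{th:frame}(i), $D$ is injective, and so $N\ge p$. Let $D^+$ be its pseudo-inverse and $Z=XD^+$, so that $X=ZD$. For each coordinate vector $e_k$ of $\mathbb R^N$,
\begin{equation}\label{col}
\|D^+e_k\|_{\C}\le|DD^+e_k|_2\le1.
\end{equation}
We need two properties of the design:
\begin{equation}\label{design}
\max_k\|Ze_k\|_n\le2,\qquad\|u\|_{\C}\le4\|Xu\|_n+\gamma|Du|_1\quad\text{for all }u\in\mathbb R^p.
\end{equation}
Under (A2), they hold with $\gamma=0$.

Under (A3), we use \cite[Theorem 1]{RWY}. It states that if an $n\times N$ matrix $Z$ has independent $\mathcal N(0,\Sigma)$ rows and $\max_k\Sigma_{k,k}\le1$, then with probability at least $1-c_1e^{-c_2n}$,
\[
\|Zv\|_n\ge\tfrac14|\Sigma^{1/2}v|_2-9\sqrt{\log(N)/n}\;|v|_1\qquad\text{for all }v\in\mathbb R^N.
\]
By \eqref{col}, it applies to our $Z$. Taking $v=Du$ gives the second part of \eqref{design} with $\gamma=36\sqrt{\log(N)/n}$. The first part fails with probability at most $Ne^{-n/2}$, which is less than $e^{-n/4}$ under the assumption on $n$.

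Given a design that satisfies \eqref{design}, each $\varepsilon'Ze_k/n$ is centered Gaussian with variance at most $4\sigma^2/n$. Hence $|Z'\varepsilon|_\infty/n\le\lambda/4$ with probability at least $1-1/N$. We work on this event.

Fix $\beta\ne0$ and put $u=\hat\beta^{PL}-\beta$. Apply Theorem~\ref{th:frame}(ii) to the support of $\beta$, with
\[
\delta=\min\big\{1/2,\ \sigma/(\sqrt{nN}\,\|\beta\|_{\C})\big\}.
\]
Then $|(D\beta)_{T^c}|_1\le\lambda$, and $m=\max(|T|,1)$ satisfies $Bm\log N\lesssim r(\beta)$. The optimality condition for \eqref{crit} gives
\begin{align*}
\|X(\hat\beta^{PL}-\beta^*)\|_n^2&-\|X(\beta-\beta^*)\|_n^2+\|Xu\|_n^2\\
&\le\tfrac2n\,\varepsilon'ZDu+\lambda\big(|D\beta|_1-|D\hat\beta^{PL}|_1\big)\\
&\le2\lambda|(Du)_T|_1-\tfrac\lambda2|Du|_1+2\lambda|(D\beta)_{T^c}|_1.
\end{align*}
Suppose that $\gamma\sqrt{Bm}\le1/8$. Then Theorem~\ref{th:frame}(i) and \eqref{design} yield
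\[
|(Du)_T|_1\le\sqrt{Bm}\,\|u\|_{\C}\le4\sqrt{Bm}\,\|Xu\|_n+\tfrac18|Du|_1.
\]
Since $8\lambda\sqrt{Bm}\|Xu\|_n\le\|Xu\|_n^2+16\lambda^2Bm$, we obtain
\begin{equation}\label{oracle}
\|X(\hat\beta^{PL}-\beta^*)\|_n^2+\tfrac\lambda4|Du|_1\le\|X(\beta-\beta^*)\|_n^2+18\lambda^2Bm.
\end{equation}
For $\beta=0$, the same computation with $T=\emptyset$ gives \eqref{oracle} without its last term. As $\gamma=0$ under (A2), Theorem~\ref{th:fixed} follows.

Under (A3), take $\beta=\beta^*$. The assumption on $n$ ensures that $\gamma\sqrt{Bm}\le1/8$. Then \eqref{oracle} gives $\|Xu\|_n^2\le18\lambda^2Bm$ and $|Du|_1\le72\lambda Bm$. By \eqref{design}, $\|u\|_{\C}\le26\lambda\sqrt{Bm}$. This proves Theorem~\ref{th:random}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
We combine a trace bound with a power trick. Convolution powers of reproducing filters are used in a related way in \cite{Ost}.

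For $\alpha>0$, let $\mathcal F_\alpha$ be the Fock space on $\mathbb C^q$, with reproducing kernel $e^{\alpha\zeta\cdot\bar z}$. The functions $k_z^\alpha(\zeta)=\exp(\alpha\,\zeta\cdot\bar z-\alpha|z|_2^2/2)$ have norm one, and $|\langle k_z^\alpha,k_{z'}^\alpha\rangle|=e^{-\alpha|z-z'|_2^2/2}$. Put $F_\beta=\sum_j\beta_jk^1_{u_j}$. Then $\|F_\beta\|_{\mathcal F_1}=\|\beta\|_{\C}$, and the form \eqref{gabor} equals $\langle F_\beta,k_z^1\rangle$ with $z=x+\ii y\in\Gamma=(\mathbb Z+\ii\mathbb Z)^q$. We use two classical facts.
\begin{itemize}
\item For $F\in\mathcal F_1$, the sum $\sum_{z\in\Gamma}|\langle F,k_z^1\rangle|^2$ lies between two positive multiples of $\|F\|_{\mathcal F_1}^2$. For $q=1$, this holds because the lattice has density $1>1/\pi$ \cite{Lyu,SW}. The general case follows by tensorization.
\item The norm of a product of functions, in the space whose kernel is the product of the kernels, is at most the product of the norms \cite{Aro}. In particular, $\|G^m\|_{\mathcal F_1}\le\|G\|_{\mathcal F_{1/m}}^m$ for every integer $m\ge1$.
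\end{itemize}

Fix $S$. Let $\rho_\alpha(z)$ be the norm of the projection of $k_z^\alpha$ onto the span of $\{k^\alpha_{u_j}:j\in S\}$. It is also the least norm of a function of $\mathcal F_\alpha$ that agrees with $k_z^\alpha$ at the points $u_j$, $j\in S$. Since $(k_z^{1/m})^m=k_z^1$, the second fact gives
\[
\rho_1(z)\le\rho_{1/m}(z)^m.
\]
By Schur's test, the Gram matrix of $(k_z^{1/m})_{z\in\Gamma}$ has norm at most
\[
\sum_{z\in\Gamma} e^{-|z|_2^2/(2m)}\le(1+\sqrt{2\pi m})^{2q}\le(13m)^q.
\]
Summing over an orthonormal basis of the span, we get $\sum_{z\in\Gamma}\rho_{1/m}(z)^2\le(13m)^q|S|$. So the set $T=\{z\in\Gamma:\rho_{1/m}(z)^2>1/2\}$ has at most $2(13m)^q|S|$ points. For $\beta$ supported on $S$,
\[
\sum_{z\notin T}|\langle F_\beta,k_z^1\rangle|^2\le\|\beta\|_{\C}^2\sum_{z\notin T}\rho_{1/m}(z)^{2m}\le2^{1-m}(13m)^q|S|\,\|\beta\|_{\C}^2.
\]
Taking $m$ to be a large multiple of $\log(p/\delta)$, depending on $q$, proves (ii).

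The rows of $D$ are those of the set $T$ obtained for $S=\{0,\ldots,p-1\}$ and a small enough constant $\delta$. The bound on $N$ follows, and (i) follows from the first fact. The proof of Theorems~\ref{th:fixed} and~\ref{th:random} uses nothing else about $D$.

Finally, we check that these rows can be found among polynomially many candidates when $q$ is fixed. Suppose that $v_j=u_j-z$ satisfies $|v_j|_2\ge3p\sqrt m$ for all $j$. The polynomial $1-\prod_j(1-\zeta\cdot\bar v_j/|v_j|_2^2)$ agrees with $k_0^{1/m}=1$ at every $v_j$. Its norm in $\mathcal F_{1/m}$ is at most $\sum_{l\ge1}\binom pl\sqrt{l!}\,(3p)^{-l}\le1/2$. As $\rho_{1/m}(z)$ depends only on the differences $u_j-z$, we get $z\notin T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\rho=1-1/p$ and $\nu=\sqrt{1-\rho^2}$. The columns of $X$ satisfy $\xi_0=\eta_0$ and $\xi_j=\rho\xi_{j-1}+\nu\eta_j$, where the $\eta_j$ are orthonormal for $\|\cdot\|_n$. Let $\theta$ be the vector of coordinates of $\sqrt nX\beta/\sigma$ in this basis. After a change of $\lambda$ and $M$, the estimator minimizes
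\[
\tfrac12|y-\theta|_2^2+\lambda V(\theta)+\tfrac12\theta'M\theta,\qquad V(\theta)=|\nu\theta_0-\rho\theta_1|+\sum_{j=1}^{p-1}|\theta_j-\rho\theta_{j+1}|,
\]
where $\theta_p=0$, $y=\theta^*+g$ and $g\sim\mathcal N(0,I_p)$. Differentiating along the ray through the minimizer $\hat\theta$ gives
\begin{equation}\label{euler}
\lambda V(\hat\theta)+\hat\theta'M\hat\theta=(y-\hat\theta)'\hat\theta.
\end{equation}
Put $A=8p^{3/2}$. The signals $\theta^*\in\{0,Ae_0,\ldots,Ae_{p-1}\}$ all have $|\beta^*|_0\le2$. Let $r^2$ be the maximum of $1$ and of their risks $\mathbb E|\hat\theta-\theta^*|_2^2$. We must show that $r^2\gtrsim\sqrt p$, and we may assume that $r\le\sqrt p$.

For $\theta^*=Ae_j$, the right-hand side of \eqref{euler} has expectation at most $Ar+r\sqrt p\le2Ar$. By Jensen's inequality, the vector $\bar\theta^{(j)}=\mathbb E\hat\theta$ satisfies
\[
\lambda V(\bar\theta^{(j)})+\bar\theta^{(j)\prime}M\bar\theta^{(j)}\le2Ar,\qquad|\bar\theta^{(j)}-Ae_j|_2\le r.
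\]
For $j=p-1$ we have $V(\bar\theta^{(j)})\ge A/2$, so $\lambda\le4r$. The matrix with columns $\bar\theta^{(j)}$ has smallest singular value at least $A-r\sqrt p\ge A/2$. Summing over $j$ therefore gives $\operatorname{Tr}M\le8pr/A\le1$.

Now let $\theta^*=0$. Then $\hat\theta$ maximizes $g'\theta-\lambda V(\theta)-\frac12\theta'(I_p+M)\theta$. By \eqref{euler}, the maximum equals $\frac12\hat\theta'(I_p+M)\hat\theta\le|\hat\theta|_2^2$. Hence
\[
|\hat\theta|_2^2\ge g'\theta-\lambda V(\theta)-|\theta|_2^2\qquad\text{for all }\theta.
\]
Let $b=\lceil144r^2\rceil$. If $b>p$, we are done. Otherwise, take $\lfloor p/b\rfloor$ disjoint runs $G$ of $b$ consecutive indices. Each satisfies $V(\mathbf 1_G)\le3$. Optimizing over the linear combinations of the $\mathbf 1_G$ gives
\[
|\hat\theta|_2^2\ge\sum_G\frac{(|g'\mathbf 1_G|-3\lambda)_+^2}{4b}.
\]
Since $3\lambda\le\sqrt b$, the expectation of each term is at least a positive absolute constant. Thus $r^2\gtrsim p/b\gtrsim p/r^2$, as required.
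\end{proof}

\end{document}
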